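# Sharp Limits of Gain Modulation for Connectivity-Preserving Teleoperation of Overdamped Swarms With a Long Uniform Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teleoperated swarm can protect its communication links by modulating its coupling and damping gains. This paper determines the order of the largest operator force that such modulation can tolerate as the delay grows. The slaves are identical point masses that start at rest at a common point and communicate over a fixed tree with a uniform constant delay $T$. Their scalar gains stay in a fixed, overdamped and sufficiently wide range. With constant gains, the best tolerable force has order $1/T$. With arbitrary causal modulation, it has order $1$ on a line, but order $1/\sqrt T$ in two or more dimensions, where Lipschitz scheduling on the link lengths achieves only $1/T$. The obstruction is topological: the operator can store a loop of past positions in the channels and then inflate it. Explicit laws that modulate a single gain attain both optimal orders. The law for two or more dimensions requires knowledge of $T$.

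## I. Introduction

A teleoperated swarm must transmit an unpredictable user command through links of limited range. Gradient controls derived from distance potentials can maintain these links under operator commands [2] and under bounded additional inputs [3]. With communication delays, proportional plus damping (P+d) control synchronizes Euler-Lagrange networks [4] and preserves the connectivity of autonomous networks [5] if the damping is large enough for the delay bound. Barrier-function control has been adapted to delays through a heuristic margin [6].

The closest work is that of Yang, Shi and Constantinescu [1], which follows their design for bilateral teleoperation [7]. They apply the user command in full, and preserve a time-delay tree network by modulating the coupling and damping gains according to the link lengths. Their conditions are sufficient, and they call for gains that grow with the delay. In contrast, consensus by averaging tolerates any bounded delay without retuning [8], [9], and practical synchronization tolerates constant delays under sufficiently weak and slow forcing [10].

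This contrast raises a question that appears not to have been asked. *If the gains must stay in a fixed range, how much operator force can the best modulation tolerate under a long delay?* This paper answers it, up to constant factors, for overdamped point-mass swarms with a uniform constant delay. Let $r$ be the communication radius, $\kappa$ the bound on the total coupling gain of a slave, and $\underline b$ the lower bound on its damping. Under Assumptions 1–4 below, the answer for large $\kappa T/\underline b$ is as follows.

| Gains | On a line | In dimension $n\ge2$ |
|---|---|---|
| Constant | $\underline b\,r/T$ | $\underline b\,r/T$ |
| Scheduled on link lengths, with a fixed Lipschitz bound | not determined here | $\underline b\,r/T$ |
| Arbitrary causal modulation | $\kappa r$ | $r\sqrt{\kappa\underline b/T}$ |

The paper has three contributions.

1. It proves that, for $n\ge2$, no modulation within an overdamped range tolerates a delay-independent force. This includes centralized laws with unlimited memory, and it extends to unequal constant delays.
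2. It shows that, for $n\ge2$, the type of scheduling used in [1] has the same order as constant gains.
3. It constructs local laws that attain the optimal orders. For a prescribed force, they need gains of order $\sqrt T$ if $n\ge2$, and of order $1$ if $n=1$, instead of $T$.

Several ingredients have precedents. Viewing a long delay line as a spatial medium is standard [11], and modulation at the round-trip frequency is the principle of active mode locking [12]. The backward Markov chain in Section III-D is an instance of the duality between consensus and Markov processes [13]. Lemma 4 adapts to inertial, forced motion the idea that confinement forces turning and that turning favours a pursuer [14].

## II. Problem Formulation

Let $N\ge2$ slaves of mass $m>0$ move in $\mathbb R^n$ and communicate over a fixed tree. Slave $i$ has neighbours $\mathcal N_i$ and degree $d_i$, and $\Delta=\max_i d_i$. The informed slave $1$ receives the user command $f$. With $T_{ji}\ge0$ the delay from $j$ to $i$, the closed loop is

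$$
m\ddot x_i+b_i(t)\dot x_i=\sum_{j\in\mathcal N_i}a_{ij}(t)e_{ij}+\delta_{i1}f,\qquad e_{ij}(t)=x_j(t-T_{ji})-x_i(t).\tag{1}
$$

As in [1], the link $(i,j)$ holds while $\|e_{ij}\|<r$ and $\|e_{ji}\|<r$. Its round-trip time is $R_{ij}=T_{ij}+T_{ji}$.

**Assumption 1.** The slaves start at rest at a common point: $x_i(t)=0$ and $f(t)=0$ for $t\le0$.

**Assumption 2.** The delays are constant, with maximum $T>0$. They are called *uniform* if they all equal $T$.

**Assumption 3.** The gains are scalars with $0<\underline a\le a_{ij}(t)\le\overline a$ and $0<\underline b\le b_i(t)\le\overline b$. The range is overdamped: $4m\kappa\le\underline b^2$, where $\kappa=\Delta\overline a$.

**Assumption 4.** The range satisfies $\overline a\ge56\Delta\underline a$. Only the constructions use this assumption.

**Definition 1.** A *gain law* is a nonanticipative map from bounded measurable commands to measurable gains that obey Assumption 3. It is *distance-scheduled* if each gain is a fixed Lipschitz function of the current link lengths $\|e_{ij}(t)\|$. A level $\overline f$ is *safe* for a law if all links hold forever under every command with $\|f(t)\|\le\overline f$. The supremum of the safe levels is denoted by $F^*$.

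**Remark 1.** Every well-posed causal feedback that selects the gains defines a gain law. It may use the delays, the current command and the entire history of all slaves. The time-delay control of [1] has the form (1) and is distance-scheduled.

**Problem 1.** Determine the order of the largest achievable $F^*$ as $T\to\infty$, and find gain laws that attain it.

Measure length in units of $r$, time in units of $\underline b/\kappa$, and force in units of $\kappa r$. Then

$$
r=1,\qquad m\le\tfrac14,\qquad b_i\ge1,\qquad \sum_{j}a_{ij}\le1.\tag{2}
$$

These units are used until Corollary 1. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the meaning of "large $T$", depend only on the tree and on the ratios $\overline a/\underline a$ and $\overline b/\underline b$. In particular, they do not depend on $m$, $n$ or $T$.

If $\overline f\le1$ and the links hold, the right side of (1) has norm at most $2$. Hence

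$$
\|\dot x_i\|\le2.\tag{3}
$$

## III. Main Results

This section starts with a comparison principle and uses it to bound $F^*$ from above. It then constructs the optimal laws, first on a line and then in any dimension. It ends with constant gains and the solution of Problem 1.

### A. A Comparison Principle

Along a given trajectory, the gains are functions of time. With those functions, define

$$
\mathcal D_iU=m\ddot U_i+b_i\dot U_i+\sum_{j\in\mathcal N_i}a_{ij}\big(U_i(t)-U_j(t-T_{ji})\big).
$$

Then (1) reads $\mathcal D_ix=\delta_{i1}f$.

**Lemma 1.** *Let the real functions $U_i$ be continuous on $[t_0-T,t_1]$, with absolutely continuous derivatives on $[t_0,t_1]$. Suppose that, for all $i$:*

- *$U_i\ge0$ on $[t_0-T,t_0]$;*
- *$U_i+2m\dot U_i\ge0$ at $t_0$;*
- *$\mathcal D_iU\ge0$ almost everywhere on $[t_0,t_1]$.*

*Then all $U_i\ge0$ on $[t_0,t_1]$. For $i=1$, the last two hypotheses may be replaced by $U_1\ge0$ on $[t_0,t_1]$.*

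*Proof.* Put $Z_i=U_i+2m\dot U_i$ and $\beta_i=(2b_i-1)/(2m)\ge2$. Then $\dot U_i=(Z_i-U_i)/(2m)$ and

$$
\dot Z_i=-\beta_iZ_i+\Big(\beta_i-2\sum_ja_{ij}\Big)U_i+2\sum_ja_{ij}U_j(t-T_{ji})+2\mathcal D_iU.
$$

By (2), all off-diagonal coefficients and inputs of this linear system are nonnegative. After integrating factors remove the diagonal terms, Picard iteration preserves nonnegativity. For the last statement, regard $U_1$ as an input. ∎

Two kinds of test functions will be used. For $T\ge1$, the function $\theta(t)=t/((\overline b+1)T)$, assigned to every slave, satisfies

$$
0\le\mathcal D_i\theta\le1,\qquad 0<\dot\theta\le\tfrac12.\tag{4}
$$

Moreover, $\mathcal D_o\theta\ge c$ at a slave $o$ that receives a signal with delay $T$. The next lemma provides the other test functions.

**Lemma 2.** *There is a constant $H$ with the following property. For every slave $o$ there are numbers $h^o_i\in[0,H]$ such that $\mathcal D_ih^o\ge1$ for $i\ne o$, and $\mathcal D_oh^o\ge-H$, for all admissible gains.*

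*Proof.* Root the tree at $o$. From the leaves inward, define $\eta_i=(1+\overline a\sum_j\eta_j)/\underline a$, where $j$ runs over the children of $i$. Set $h^o_o=0$ and $h^o_i=h^o_{\mathrm{parent}(i)}+\eta_i$. For $i\ne o$, this gives $\mathcal D_ih^o\ge\underline a\eta_i-\overline a\sum_j\eta_j=1$. With $H=\max_{o,i}h^o_i$, the bound at $o$ follows from (2). ∎

Write $h=h^1$.

**Remark 2.** No admissible law can reject the command. For a constant $f\neq0$ and $T\ge1$, apply Lemma 1 to $f\cdot x_i/\|f\|^2+(h_i+1-\theta)/(H+1)$. Every slave then advances by at least $\|f\|\,(\theta(t)/(H+1)-1)$ in the direction of $f$.

### B. A Topological Obstruction in the Plane

Let $n\ge2$. A command that stays in a plane through the origin keeps the swarm in that plane, which is identified with $\mathbb C$. The following proposition shows that a large loop of past positions can always be inflated until a link breaks.

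**Proposition 1.** *Let Assumptions 1–3 hold, with $T\ge1$, $\overline f\le1$ and $\overline f\varrho\ge H+3$. Suppose that a planar command with $|f|\le\overline f$ produces the following state at some time $t_1$:*

- *$|x_i|\ge2\varrho$ on $[t_1-2T,t_1]$ for every $i$;*
- *for some link $(i,j)$, the argument of $x_i$ increases by more than $\pi$ on $[t_1-R_{ij},t_1]$.*

*Then $\overline f$ is not safe.*

*Proof.* Suppose that $\overline f$ is safe. For $t>t_1$, continue with the radial command

$$
f(t)=\overline f\,\frac{x_1(t-1)}{|x_1(t-1)|},
$$

constructed on successive unit intervals. Consider

$$
U_i=|x_i|^2+2h_i-2H-\varrho^2-\theta(t-t_1).
$$

Since $\varrho\ge H+3$, one has $U_i\ge0$ on $[t_1-T,t_1]$. By (3) and (4), at $t_1$,

$$
U_i+2m\dot U_i\ge3\varrho^2-4\varrho-2H-\tfrac14>0.
$$

Direct expansion gives

$$
\mathcal D_i|x|^2=2m|\dot x_i|^2-\sum_ja_{ij}|e_{ij}|^2+2\delta_{i1}f\cdot x_1\ge-1+2\delta_{i1}f\cdot x_1.
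$$

Thus $\mathcal D_iU\ge0$ for $i\ne1$. If $|x_1(t-1)|\ge\varrho$, then (3) gives $f\cdot x_1\ge\overline f(\varrho-2)\ge H+1$, so $\mathcal D_1U\ge0$ as well. By Lemma 1 and induction over the unit intervals, the command is defined forever and

$$
|x_i(t)|^2\ge\varrho^2+\theta(t-t_1)\qquad(t\ge t_1).\tag{5}
$$

Take the link $(i,j)$ in the hypothesis and write $R=R_{ij}$. Since the link holds in both directions, $|x_i(t)-x_i(t-R)|<2$. These two points therefore never lie on opposite rays from the origin. By continuity, the argument of $x_i$ increases by more than $\pi$ on $[t-R,t]$ for every $t\ge t_1$.

By (5), the length of the path of slave $i$ on this interval tends to infinity. By (3), that length is at most $2R$, a contradiction. ∎

It remains to create the loop. A rotating command does so regardless of the gain law.

**Theorem 1.** *Let $n\ge2$, let Assumptions 1–3 hold, and let $T$ be large. Every gain law satisfies $F^*\le CT^{-1/2}$ if the delays are uniform, and $F^*\le CT^{-1/(2N-2)}$ for arbitrary constant delays.*

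*Proof.* First choose $0<\omega\le\varepsilon$ such that every $\omega R_{ij}$ is within $\varepsilon$ of $2\pi\mathbb Z$, and $\omega R_{ij}\ge2\pi$ for some link.

For uniform delays, take $\omega=\varepsilon=2\pi/T$. In general, let $R\ge T$ be the longest round-trip time and let $Q=\lfloor T^{1/(N-1)}\rfloor$. Dirichlet's approximation theorem gives an integer $1\le q\le Q^{N-2}$ such that $qR_{ij}/R$ is within $1/Q$ of an integer for each of the other $N-2$ links. Take $\omega=2\pi q/R$ and $\varepsilon=2\pi/Q$. In both cases, it suffices to prove that $F^*\le C\sqrt\varepsilon$.

Suppose that $\overline f=K\sqrt\varepsilon$ is safe. The constant $K\ge1$ is fixed below, and $T$ is so large that $\overline f\le1$. Apply $f(t)=\overline f\mathrm e^{\mathrm i\omega t}$ for $t>0$.

Let $o$ receive a signal with delay $T$. Then $W=h^o+C(1+\theta)$ satisfies $\mathcal D_iW\ge1$ for all $i$. Lemma 1, applied to $\overline fW_i-u\cdot x_i$ for each unit vector $u$, gives

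$$
|x_i(t)|\le C\overline f\,(1+\theta(t))\qquad(t\ge0).\tag{6}
$$

Root the tree at slave $1$. Set $\varphi_1=0$, and $\varphi_i=\varphi_j-\omega T_{ji}$ when $j$ is the parent of $i$. For adjacent slaves, $\chi_{ij}=\mathrm e^{\mathrm i(\varphi_i-\varphi_j+\omega T_{ji})}$ equals either $1$ or $\mathrm e^{\mathrm i\omega R_{ij}}$, so $|1-\chi_{ij}|\le\varepsilon$. In the rotating coordinates $z_i=\mathrm e^{-\mathrm i(\omega t+\varphi_i)}x_i$,

$$
|\mathcal D_iz-\delta_{i1}\overline f|=\Big|-2\mathrm im\omega\dot x_i-(m\omega^2+\mathrm i\omega b_i)x_i+\sum_ja_{ij}(1-\chi_{ij})x_j(t-T_{ji})\Big|.
$$

By (3) and (6), this error is at most $C\varepsilon(1+\overline f\theta(t))$.

Define $t_1$ by $\theta(t_1)=c_1/\varepsilon$. If $c_1$ is a small constant, independent of $K$, and $\varepsilon$ is small, the error on $[0,t_1]$ is at most $\eta=\overline f/(2H+2)$. Lemma 1 then applies to $\operatorname{Re}z_i+\eta(2h_i+1-\theta)$ and gives

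$$
\operatorname{Re}z_i(t)\ge\eta\,(\theta(t)-2H-1)\qquad(0\le t\le t_1).
$$

For small $\varepsilon$, it follows that $\operatorname{Re}z_i\ge2\varrho$ on $[t_1-2T,t_1]$, where $\varrho=c_1\eta/(4\varepsilon)$.

On this interval, each $z_i$ stays in the right half-plane. For a link with $\omega R_{ij}\ge2\pi$, the argument of $x_i$ therefore increases by more than $\omega R_{ij}-\pi\ge\pi$ on $[t_1-R_{ij},t_1]$. Finally, $\overline f\varrho=c_1K^2/(8H+8)\ge H+3$ for a large constant $K$. This contradicts Proposition 1. ∎

Against a distance-scheduled law, a much weaker command creates the loop.

**Theorem 2.** *Let Assumptions 1–3 hold with uniform delays, and let $n\ge2$. A distance-scheduled law with Lipschitz constant $\Lambda$ satisfies $F^*\le C(1+\Lambda)/T$ for $T\ge C(1+\Lambda)$. For constant gains, the bound $F^*\le C/T$ also holds when $n=1$.*

*Proof.* For fixed admissible gains, consider the $N$ linear equations

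$$
b_i=\sum_{j}a_{ij}(\lambda+\gamma_j-\gamma_i)\tag{7}
$$

in the unknowns $\lambda,\gamma_2,\dots,\gamma_N$, with $\gamma_1=0$. In the homogeneous system, evaluation at a maximum and at a minimum of $\gamma$ gives $\lambda=0$. Connectedness then gives $\gamma=0$. Hence (7) has a unique solution, which is bounded and Lipschitz on the compact range of gains.

Let $\eta=c/(1+\Lambda)$ with $c$ small. For each $v\in[0,\eta]$, the contraction principle gives a solution of (7) whose gains are those scheduled at the lengths $v|\lambda+\gamma_j-\gamma_i|$. This solution is continuous in $v$. Define the circular motion

$$
x^v_i(t)=\frac v\omega\,\mathrm e^{\mathrm i\omega(t+\gamma_i)},\qquad\omega=\omega(v)=\frac{2\pi}{T+\lambda}.
$$

It satisfies $|\dot x_i^v|=v$, $\ddot x_i^v=O(v/T)$ and $e_{ij}=(\lambda+\gamma_j-\gamma_i)\dot x^v_i+O(v/T)$. By (7), it solves the unforced closed loop up to a residual of at most $C/T$.

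To reach these motions from rest, approximate $x_i^v(0)$ and $\omega(v)$ uniformly by smooth functions $q_i(v)$ and $\tilde\omega(v)$, with $q_i=0$ near $v=0$. Put $v(t)=\eta\max(t,0)/t_1$ and

$$
x^*_i(t)=q_i(v(t))\exp\Big(\mathrm i\int_0^t\tilde\omega(v(s))\,ds\Big)\qquad(t\le t_1).
$$

With $T$ fixed, first make the approximation fine and then make $t_1$ large. On every window $[t-2T,t]$, the path $x^*$ is then arbitrarily $C^2$-close to a rotation of $x^{v(t)}$, uniformly in $t$. Its residual is therefore at most $C/T$, and its speeds and link lengths are at most $C\eta$.

Impose $x_1=x_1^*$, solve the closed-loop equations of the other slaves, and define $f$ by the equation of slave $1$. By uniqueness, this command produces this motion. Let $\delta=\max_{i,\,t\le t_1}|x_i-x_i^*|$. The gains scheduled along $x$ and $x^*$ differ by at most $C\Lambda\delta$. With $\mathcal D$ formed from the gains along $x$, it follows that

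$$
|\mathcal D_ix^*|\le\mu:=C/T+C\Lambda\eta\delta.
$$

The last statement of Lemma 1, applied to $\mu h_i-u\cdot(x_i-x_i^*)$ for each unit vector $u$, gives $\delta\le H\mu$. Since $\Lambda\eta$ is small, both $\delta$ and $\mu$ are at most $C/T$. Thus $|f|=|\mathcal D_1x|\le\mu+\delta\le C/T$.

On $[t_1-2T,t_1]$, all slaves are at distance at least $c\eta T$ from the origin, and the argument of $x_1$ increases by more than $\pi$. Proposition 1 applies with $\overline f=C/(\eta T)$.

Finally, constant gains give a linear system whose coordinates decouple. If $\overline f$ is safe on a line, then $\overline f/2$ is safe in the plane. This proves the last statement. ∎

### C. A Speed-Capping Gain Law

From now on, the delays are uniform and Assumptions 1–4 hold. Set

$$
\alpha=\overline a/4\le\tfrac14,\qquad\ell=1/\alpha,\qquad L=T+\ell.
$$

Choose $b_i=1$ and $a_{ij}=\alpha_i/d_i$, with $\alpha_i=\alpha$ for $i\ne1$. Only $\alpha_1$ will vary. The dynamics become

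$$
m\ddot x_i+\dot x_i=\alpha_ie_i+\delta_{i1}f,\qquad e_i=y_i-x_i,\qquad y_i(t)=\frac1{d_i}\sum_{j\in\mathcal N_i}x_j(t-T).\tag{8}
$$

Let $P$ be the matrix with $P_{ij}=1/d_i$ for $j\in\mathcal N_i$ and zeros elsewhere. The averaged errors $e_i$ control all link lengths.

**Lemma 3.** *There is $C_0\ge1$, depending only on the tree, such that $\|e_{ij}(t)\|\le C_0\max_l\sup_{s\le t}\|e_l(s)\|$ for every link.*

*Proof.* Iterating $x(t)=Px(t-T)-e(t)$ back to the zero history gives

$$
e_{ij}(t)=e_i(t)+\sum_{k\ge1}\sum_l\big((P^k)_{il}-(P^{k-1})_{jl}\big)e_l(t-kT).
$$

The matrix $P$ is similar to a symmetric matrix. Its eigenvalues of modulus one are the simple eigenvalues $1$ and $-1$, with a constant and an alternating eigenvector. Their contributions to $(P^k)_{il}-(P^{k-1})_{jl}$ cancel because $i$ and $j$ are adjacent. The remaining contributions decay geometrically in $k$. ∎

Fix the speed cap $V=\alpha/(8C_0)$ and let $\overline f\le V/2$. Given a nominal gain $\alpha^0(t)\in[\alpha/4,7\alpha/4]$, the proposed law is

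$$
\boxed{\ \alpha_1(t)=\max\big\{a\in[0,\alpha^0(t)]:\ \|a\,e_1(t)+f(t)\|\le V\big\}.\ }\tag{9}
$$

**Remark 3.** The reciprocal of (9) is the maximum of $1/\alpha^0$ and the Minkowski functional, evaluated at $e_1$, of the ball with centre $-f$ and radius $V$. Hence (9) is Lipschitz in $e_1$, and the closed loop is well posed. The proofs show that $\alpha_1\ge\alpha/14$ for the commands concerned, so the gains are admissible by Assumption 4. To define an admissible law for all other commands, clip $f$ at norm $V/2$ inside (9) and clip the result from below at $\alpha/14$.

Write $w=\alpha_1e_1+f$, and call a time *saturated* if $\|w\|=V$. The law has three immediate properties:

- at unsaturated times, $\alpha_1=\alpha^0$;
- at saturated times, $\alpha_1\|e_1\|\ge V/2$;
- every time with $\|e_1\|\ge6\ell V$ is saturated.

Since $m\ddot x_1+\dot x_1=w$, one has $\|\dot x_1\|\le V$. Let $\phi$ be the impulse response of $\alpha/(ms^2+s+\alpha)$. It is the density of a sum of two independent exponential variables, with total mean $\ell$. For $i\ne1$, one has $x_i=\phi*y_i$. Induction over intervals of length $T$ gives

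$$
\|\dot x_i\|\le V\ \text{ for all } i,\qquad\|e_i\|=\|y_i-\phi*y_i\|\le\ell V\ \text{ for } i\ne1.\tag{10}
$$

Only $e_1$ remains to be bounded.

**Lemma 4.** *Under (9), suppose that one of the following holds:*

- *$n=1$;*
- *$T\ge1$, $\overline f\le V/(8\sqrt T)$, and the displacement of slave $1$ over every subinterval of $[0,t_*]$ of length $4\sqrt T$ is at most $V\sqrt T$.*

*Then, on $[0,t_*]$, one has $\|e_1\|\le7\ell V$ and $\alpha_1\ge\alpha/14$, and all links hold.*

*Proof.* Consider an interval that starts with $\|e_1\|=6\ell V$ and on which $\|e_1\|\ge6\ell V$. All its times are saturated. Define

$$
u=e_1/\|e_1\|,\qquad p=V-u\cdot\dot x_1,\qquad q=V-u\cdot\dot y_1.
$$

By (10), $p,q\in[0,2V]$, $\|\dot x_1-Vu\|^2\le2Vp$ and $\|\dot y_1-Vu\|^2\le2Vq$. Therefore

$$
\frac d{dt}\|e_1\|=p-q,\qquad\|\dot u\|\le\frac{2\sqrt{V(p+q)}}{\|e_1\|},\qquad|\dot u\cdot\dot x_1|\le\frac{2\sqrt2\,V(p+q)}{\|e_1\|}.\tag{11}
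$$

Let $f_\perp$ be the component of $f$ orthogonal to $u$. Saturation gives $u\cdot w\ge0$, and hence

$$
V-u\cdot w=V-\sqrt{V^2-\|f_\perp\|^2}\le\|f_\perp\|^2/V.
$$

Also $m\dot p=-p+(V-u\cdot w)-m\,\dot u\cdot\dot x_1$. Thus $W=\|e_1\|+2mp$ satisfies $\|e_1\|\le W\le\|e_1\|+V$ and

$$
\dot W\le-\tfrac12(p+q)+2\|f_\perp\|^2/V.\tag{12}
$$

If $n=1$, then $f_\perp=0$ and $W$ does not increase.

In the second case, put $\Theta=4\sqrt T$. Suppose that $\int(p+q)\le V/\Theta$ on a subinterval of length $\Theta$. By (11) and the Cauchy-Schwarz inequality, $\int\|\dot u\|\le1/3$ and $\int\|\dot x_1-Vu\|\le\sqrt2V$ there. The displacement of slave $1$ is then at least $\frac23V\Theta-\sqrt2V>V\sqrt T$, contrary to the hypothesis.

By (12), the change of $W$ over each subinterval of length $\Theta$ is consequently at most

$$
-\frac V{2\Theta}+\frac{2\Theta\overline f^{\,2}}V\le0.
$$

Over a final shorter subinterval, $W$ increases by at most $V$.

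In both cases, $\|e_1\|\le6\ell V+2V\le7\ell V$. The bound on $\alpha_1$ follows from the properties of (9). By Lemma 3 and (10), every link length is at most $7C_0\ell V=7/8$. ∎

**Theorem 3.** *Let $n=1$ and let Assumptions 1–4 hold with uniform delays. The law (9) with $\alpha^0\equiv\alpha$ does not depend on $T$, and it makes the level $V/2$ safe for every $T>0$.*

*Proof.* Apply the first case of Lemma 4 with arbitrary $t_*$. ∎

### D. An Order-Optimal Law in Any Dimension

For $n\ge2$, Lemma 4 requires the recent path of the swarm to stay confined. To enforce this, use the square wave

$$
\alpha^0(t)=\begin{cases}\alpha/4,& t\bmod2L\in[0,L),\\ 7\alpha/4,& t\bmod 2L\in[L,2L).\end{cases}\tag{13}
$$

The informed slave then relays one half of the circulating signal slowly and the other half quickly. Traced backward in time, the signals drift toward a common phase, which limits their spread. Measure this spread by

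$$
D(t)=\sup\big\{\|x_i(s)-x_j(s')\|:\ 1\le i,j\le N,\ \ s,s'\le t,\ \ |s-s'|\le2L\big\}.
$$

**Lemma 5.** *There is a constant $A\ge\sqrt{8/V}$ with the following property. Under (9) and (13), if $T\ge A^4$, $\overline f\le A^{-2}T^{-1/2}$ and $D(t_*)\le V\sqrt T$, then $D(t_*)\le\frac12V\sqrt T$.*

*Proof.* Write $D=D(t_*)$. The constant $A$ is taken large, and no other constant depends on it. Lemma 4 applies, so up to time $t_*$ all links hold and $\alpha/14\le\alpha_i\le1/2$. For negative times, (9) gives $\alpha_1=\alpha^0$.

*Step 1: phases.* Let $\operatorname{depth}(i)$ be the distance from $i$ to slave $1$ in the tree. The *phase* of $(i,s)$ is $s+L\operatorname{depth}(i)$ modulo $2L$. Let $\rho(i,s)\in[0,L]$ be its distance from zero.

Passing from $(i,s)$ to $(j,s-L)$, with $j\in\mathcal N_i$, preserves the phase and changes the position by at most $1+\ell V$. It follows that, for $s,s_0\le t_*$ and $s_0\in2L\mathbb Z$,

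$$
\|x_i(s)-x_1(s_0)\|\le\min\{D,\rho(i,s)\}+C\big(1+|s-s_0|/L\big).\tag{14}
$$

Indeed, $\operatorname{depth}(i)+2$ such passages reach slave $1$ at a time no later than $t_*-2L$. Moving to the nearest multiple of $2L$ costs at most $\min\{D,V\rho(i,s)\}$. Moving between consecutive multiples costs at most $C$.

*Step 2: a backward Markov chain.* Let $g$ be the impulse response of $1/(ms^2+s+1)$. It is the density of a sum of two independent exponential variables with means $\mu_1\ge\frac12\ge\mu_2$, where $\mu_1+\mu_2=1$. It satisfies

$$
g(s)\le\min\{1,4\mathrm e^{-s}\}.\tag{15}
$$

The first bound follows from $g(0)=0$ and $m\dot g+g=1-\int_0^sg\le1$. For the second, the first exponential density is at most $2\mathrm e^{-s}$, and the second variable has exponential moment $1/(1-\mu_2)\le2$.

Equation (8) is equivalent to

$$
x_i=g*\big((1-\alpha_i)x_i+\alpha_iy_i+\delta_{i1}f\big).\tag{16}
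$$

Keep the deterministic trajectory fixed. Fix $t\le t_*$, and start a chain at $(I_0,\tau_0)=(i,s)$ with $s\in[t-2L,t]$. At step $\nu$, draw an independent $\xi_\nu$ with density $g$, and put $\sigma_\nu=\tau_\nu-\xi_\nu$. Then:

- with probability $\alpha_{I_\nu}(\sigma_\nu)$, *hop* to $(j,\sigma_\nu-T)$, where $j$ is a uniformly chosen neighbour of $I_\nu$;
- otherwise, move to $(I_\nu,\sigma_\nu)$.

The phase changes by $-\xi_\nu+\ell$ at a hop, and by $-\xi_\nu$ otherwise. Write $X_\nu=x_{I_\nu}(\tau_\nu)$ and $\rho_\nu=\rho(I_\nu,\tau_\nu)$. By (16),

$$
\mathcal M_\nu=X_\nu+\sum_{\nu'<\nu}\mathbf 1\{I_{\nu'}=1\}f(\sigma_{\nu'})
$$

is a martingale with bounded increments.

Let $\nu_k$ be the number of steps needed to complete $k$ hops. Each step is a hop with conditional probability at least $\alpha/14$, so $\mathbb E\nu_k^2\le Ck^2$. Optional stopping therefore applies at $\nu_k$. Wald's second identity gives

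$$
\mathbb E\,|\tau_{\nu_k}-s+kL|^2=\mathbb E\Big|k\ell-\sum_{\nu<\nu_k}\xi_\nu\Big|^2\le Ck^2.
$$

Put $M=\lceil AT\rceil$. Let $\hat x_k$ be the position of slave $1$ at the largest multiple of $2L$ not exceeding $t-kL$. These points are deterministic and do not depend on $(i,s)$. By (14), for $1\le k\le M$,

$$
\|X_{\nu_k}-\hat x_k\|\le\min\{D,\rho_{\nu_k}\}+Y_k,\qquad\mathbb EY_k^2\le CA^2.\tag{17}
$$

*Step 3: saturation is rare.* Let $J_\nu$ be the indicator that $I_\nu=1$ and $\sigma_\nu$ is saturated. Condition on the past and on $\sigma_\nu$, with $J_\nu=1$. The mean positions after hopping and after not hopping differ by $e_1(\sigma_\nu)$. Hence the conditional variance of $\mathcal M_{\nu+1}$ is at least

$$
\alpha_1(1-\alpha_1)\|e_1\|^2\ge\alpha_1^2\|e_1\|^2\ge V^2/4.
$$

Orthogonality of martingale increments, $\mathbb E\mathcal M_{\nu_M}=\mathcal M_0$ and (17) yield

$$
\frac{V^2}4\,\mathbb E\sum_{\nu<\nu_M}J_\nu\le\mathbb E\|\mathcal M_{\nu_M}-\mathcal M_0\|^2\le\mathbb E\|\mathcal M_{\nu_M}-\hat x_M\|^2\le C(D^2+A^2+\overline f^{\,2}M^2)\le CT.\tag{18}
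$$

*Step 4: the phase drifts to zero.* Define the $2L$-periodic function

$$
\Psi(s)=\int_0^{\operatorname{dist}(s,2L\mathbb Z)}\min\{u/A,1\}\,du\in[0,L].
$$

Its distributional second derivative has density $1/A$ within distance $A$ of $2L\mathbb Z$, has atoms of mass $-2$ at the odd multiples of $L$, and vanishes elsewhere. With $\Psi'$ the right derivative,

$$
\Psi(s+u)\le\Psi(s)+u\Psi'(s)+u^2/(2A).\tag{19}
$$

Let $\Psi_\nu$ be the value of $\Psi$ at the phase of the chain, and let $\mathbb E_\nu$ denote expectation given the first $\nu$ steps. The claim is that

$$
\mathbb E_\nu\Psi_{\nu+1}-\Psi_\nu\le-\tfrac14\mathbf 1\{I_\nu=1,\ \rho_\nu\ge2A\}+2\,\mathbb E_\nu J_\nu+C/A.\tag{20}
$$

If $I_\nu\ne1$, the phase increment has mean $-1+\ell\alpha=0$ and bounded second moment. Then (20) follows from (19).

Let $I_\nu=1$. The square wave (13) satisfies $\ell\alpha^0\Psi'=\Psi'-\frac34|\Psi'|$. Moreover, $\ell|\alpha_1-\alpha^0|\le2J_\nu$ at time $\sigma_\nu$. Applying (19) at $\sigma_\nu$ gives

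$$
\mathbb E_\nu\Psi_{\nu+1}\le\mathbb E_\nu\Big[(\Psi+\Psi')(\sigma_\nu)-\tfrac34|\Psi'(\sigma_\nu)|+2J_\nu\Big]+C/A.
$$

Since $g*(m\Psi''+\Psi'+\Psi)=\Psi$ and $m\le\frac14$,

$$
\mathbb E_\nu(\Psi+\Psi')(\sigma_\nu)\le\Psi_\nu+\tfrac12\sum_{l\in\mathbb Z}g\big(\tau_\nu-(2l+1)L\big).
$$

If $\rho_\nu<2A$, every odd multiple of $L$ is at least $L/2$ away from $\tau_\nu$, so the sum is at most $C/A$ by (15). If $\rho_\nu\ge2A$, the sum is at most $1+C/A$, while

$$
\mathbb E_\nu|\Psi'(\sigma_\nu)|\ge\mathbb P(\xi_\nu\le A)\ge1-1/A.
$$

This proves (20) in both cases. Summing (20) up to $\nu_M$ and using (18) gives

$$
\mathbb E\,\#\{\nu<\nu_M:\ I_\nu=1,\ \rho_\nu\ge2A\}\le C(L+T+M/A)\le CT.
$$

From any state, with probability at least $c$, the chain hops directly to slave $1$ in fewer than $N$ steps, each with $\xi\le2$. Its phase then changes by at most $N(\ell+2)\le A$. Each visit to slave $1$ arises in this way from at most $N$ starting indices. Consequently,

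$$
\mathbb E\,\#\{\nu\le\nu_M:\ \rho_\nu\ge3A\}\le CT.\tag{21}
$$

*Step 5: contraction.* Optional stopping gives $\|x_i(s)-\mathbb EX_{\nu_k}\|\le C\overline fM$ for $k\le M$. Average over $k$, and use (17) and (21):

$$
\Big\|x_i(s)-\frac1M\sum_{k=1}^M\hat x_k\Big\|\le C\overline fM+3A+\frac{CDT}M+CA\le\frac{C\sqrt T}A.
$$

The centre on the left is the same for all $i$ and all $s\in[t-2L,t]$. Since $t\le t_*$ was arbitrary, $D\le2C\sqrt T/A$. A sufficiently large $A$ completes the proof. ∎

**Theorem 4.** *Let Assumptions 1–4 hold with uniform delays, and let $T$ be large. In every dimension, the law (9) with the nominal gain (13) satisfies $F^*\ge cT^{-1/2}$.*

*Proof.* Take $\overline f=A^{-2}T^{-1/2}$. The function $D$ is continuous and $D(0)=0$. By Lemma 5, it never takes a value in $(\frac12V\sqrt T,V\sqrt T]$. Thus $D\le\frac12V\sqrt T$ forever. Lemma 4 then shows that the gains are admissible and that all links hold. ∎

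### E. Constant Gains and the Optimal Orders

The bound in Theorem 2 is also attained.

**Proposition 2.** *Under Assumptions 1–4, with uniform delays and large $T$, the constant choice $\alpha_1\equiv\alpha$ in (8) satisfies $F^*\ge c/T$.*

*Proof.* Fix a finite time horizon, and let $v_*$ be the largest speed of any slave up to that horizon. Since $x_i=\phi*(y_i+\ell\delta_{i1}f)$, one has $\|e_i\|\le\ell(v_*+\overline f)$. By Lemma 3, all link lengths, and hence all $\|x_i(t)-x_i(t-2T)\|$, are at most $C(v_*+\overline f)$.

Let $\phi_k$ be the $k$-fold convolution of $\phi$. It is the convolution of a probability density with a gamma density of shape $k$ and scale at least $2$. That gamma density is unimodal, with maximum at most $C/\sqrt k$ by Stirling's formula. Thus $\|\dot\phi_k\|_1\le C/\sqrt k$. Iterating the convolution equation $M$ times and differentiating gives

$$
\|\dot x_i(t)\|\le\max_j\|(\phi_M*\dot x_j)(t-MT)\|+C\overline f\sqrt M.
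$$

Let $\zeta$ be the uniform density on $[0,2T]$. Then $\|\zeta*\dot x_j\|\le C(v_*+\overline f)/T$, and $\|\phi_M-\phi_M*\zeta\|_1\le T\|\dot\phi_M\|_1$. Therefore

$$
v_*\le C\Big(\frac{v_*+\overline f}T+\frac{Tv_*}{\sqrt M}+\overline f\sqrt M\Big).
$$

Take $M$ to be a large constant multiple of $T^2$, rounded up. For large $T$, this gives $v_*\le CT\overline f$. All link lengths are then at most $CT\overline f$, independently of the horizon. ∎

Returning to physical units solves Problem 1.

**Corollary 1.** *Let Assumptions 1–4 hold with uniform delays, and let $\kappa T/\underline b$ be large. Up to factors that depend only on the tree and on $\overline a/\underline a$ and $\overline b/\underline b$, the supremum of $F^*$ over all gain laws is*

$$
\kappa r\quad\text{if }n=1,\qquad\qquad r\sqrt{\kappa\underline b/T}\quad\text{if }n\ge2.
$$

*Over constant gains it is $\underline b\,r/T$ in every dimension. For $n\ge2$, the order $\underline b\,r/T$ also holds over distance-scheduled laws with normalized Lipschitz constant at most $\Lambda$, with the factors and the delay threshold then depending on $\Lambda$.*

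*Proof.* Theorems 1–4 and Proposition 2 give everything except the upper bound for arbitrary laws on a line. Apply the normalized command $f=2$. Before time $T$, slave $1$ sees all its neighbours at the origin. While the links hold, $m\ddot x_1+b_1\dot x_1\ge1$, so $\dot x_1\ge(1-\mathrm e^{-\overline bt/m})/\overline b$. Thus $x_1$ reaches $1$ by time $\overline b+1$, and $F^*\le2$ for $T\ge\overline b+1$. ∎

**Remark 4.** Multiplying all four gain bounds by $G\ge1$ preserves the assumptions and the normalized delay. Because the constants are uniform in $m$, it multiplies each order in Corollary 1 by $G$. For a prescribed force and large $T$, the required $G$ therefore has order $T$ with constant gains. With optimal modulation, it has order $\sqrt T$ if $n\ge2$ and order $1$ if $n=1$.

## IV. Comparison With the Distance-Scheduled Design

This comparison is analytical, and no experiments are reported. In the notation of [1], the gains of its time-delay control are

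$$
a_{ij}=\frac{2P(r^2+Q)(\sigma K_i+B)}{(r^2-\|e_{ij}\|^2+Q)^2},\qquad b_i=K_i+D,
$$

where $K_i$ is a Lipschitz function of the link lengths. The parameters of the delayed experiment in [1] give $a_{ij}\le40$ and $b_i\ge10$, with $\Delta=2$. For point masses with the estimated inertia $m=0.01$, one may take $4m\kappa=3.2$ and $\underline b^2=100$, so Assumption 3 holds. The normalized delay of that experiment is $0.08$, far below the regime studied here. If the delay grows while the law is kept, Theorem 2 shows that the safe force of this model is $O(1/T)$ for $n\ge2$.

The procedure in [1] instead retunes the law for each delay. Its conditions (4), (38) and (39) imply, in its own notation and numerical units,

$$
D\ge\Omega T\ge\frac{\overline f^{\,2}\mathrm e^{\rho T}}{\rho r^2}\,T\ge\frac{\overline f^{\,2}T^2}{r^2}.
$$

Those conditions cover a wider model, with Euler-Lagrange dynamics and time-varying delays. For the model studied here, Remark 4 replaces this quadratic growth by $\sqrt T$ when $n\ge2$. It also shows that no slower common scaling of the gain range suffices.

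## V. Conclusions

This paper has determined the order of the largest operator force that bounded gain modulation can tolerate in an overdamped point-mass swarm on a tree with a long uniform delay. On a line, a speed cap realized through one coupling gain makes this force independent of the delay. In higher dimensions, the operator can create and inflate a loop of past positions, which limits every law to order $T^{-1/2}$. Adding a square wave matched to the round-trip time attains this order, whereas constant and Lipschitz distance-scheduled gains attain only $T^{-1}$.

The constructions need a sufficiently wide gain range, the square wave needs the value of $T$, and the constants have not been optimized. The sharp orders for unequal or time-varying delays, for underdamped gain ranges and for configuration-dependent inertia remain open.
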